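# A Cubic Threshold for Reducing Arbitrary Positive Shift to Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In *arbitrary-positive, unlabeled* (aPU) *learning*, the only labeled examples are positives from a source distribution, and the target shares only its negative class with that source. Consistent risk estimators are known, but they do not say which problems can be solved in polynomial time. This paper ties that question to random label noise, for known class priors and deterministic target labels.

Suppose a polynomial-time learner tolerates flip rate $(1-\delta)/2$ using $\mathrm{poly}\cdot\delta^{-s}$ examples, on every marginal that gives each point at least half its target mass. We show that $s<3$ yields a polynomial-time aPU learner, whatever the source positives are. If they have bounded density relative to the target marginal, $s<4$ suffices.

Both exponents are sharp, assuming decisional composite residuosity together with subexponentially secure indistinguishability obfuscation and one-way functions. At $s=3$, and at $s=4$ with bounded density, we construct problems that are easy for ordinary positive-unlabeled learning but on which no efficient aPU learner beats guessing. Relative to an oracle, the separations also hold for distribution-free learning, up to a logarithmic factor in sample size.

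## 1 Introduction

*Positive-unlabeled* (PU) *learning* fits a classifier without labeled negatives. When the labeled positives represent the target, its computational position is well understood: any efficient distribution-free learner that tolerates *random classification noise* (RCN) can be run on PU data [3, 4].

*Arbitrary-positive, unlabeled* (aPU) *learning* drops representativeness. Building on Sakai and Shimizu [2], Hammoudeh and Lowd [1] showed that a fixed negative class and two unlabeled sets suffice to estimate the target risk. They gave two methods. The first builds a surrogate negative set, and its guarantee requires the source posterior to be learnable. The second needs no such condition but leaves a signed, generally non-convex risk to minimize.

Neither method says whether an efficiently learnable problem stays efficiently learnable when the positive class shifts. The obstacle is that the source positives are unrestricted. Separating them from the negatives may be intractable even when the target concept is simple.

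We find that the answer turns on how fast a noise-tolerant learner's sample size grows as its labels approach coin flips. Call $s$ the learner's *noise exponent* if it needs $\mathrm{poly}\cdot\delta^{-s}$ examples at flip rate $(1-\delta)/2$. As Section 2 specifies, the learner must also tolerate contamination of the marginal, which every distribution-free learner does.

We make three contributions, for known priors and deterministic target labels. Proofs appear in the supplemental materials.

1. We give a reduction, *dilution*, that turns any efficient learner with $s<3$ into an efficient aPU learner. It never fits the source distribution. When the source positives have bounded density relative to the target, it works for $s<4$.
2. Under the cryptographic Assumption A of Section 5.2, we show that both conclusions fail at $s=3$ and $s=4$ respectively. Positive shift can therefore make a tractable PU problem intractable while its sample complexity stays polynomial.
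3. We prove the corresponding distribution-free separations relative to an oracle, with no assumption. Hence no black-box reduction improves either exponent.

## 2 Ordinary PU Learning and Label Noise

**Problems** A *problem* is a sequence of sets $\mathcal F_n$ of pairs $(c,\mu)$. The *concept* $c$ is a $\pm1$-valued circuit of size $\mathrm{poly}(n)$, and the *target marginal* $\mu$ is a distribution on its inputs. The problem is *distribution-free* if each of its concepts is paired with every $\mu$.

Write $\mu=\pi_{\rm te}Q+(1-\pi_{\rm te})N$, where $Q$ and $N$ are the positive and negative class-conditionals. Hypotheses are circuits, and $\mathrm{err}_D(h)=\Pr_{x\sim D}[h(x)\ne c(x)]$.

**Noise** An RCN example [5] with marginal $D$ and *margin* $\delta\in(0,1]$ is a pair $(x,y)$ with $x\sim D$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\delta c(x)$. The margin is known. Extra flips can always lower it, so we take $1/\delta$ to be an integer.

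An *efficient RCN learner* runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. For every $(c,\mu)\in\mathcal F_n$ and every marginal $D\ge\mu/2$, it returns $h$ with $\mathrm{err}_D(h)\le\epsilon$ with probability at least $0.9$. For distribution-free problems this is the usual definition. The learner has *noise exponent* $s$ if it draws at most $\mathrm{poly}(n,1/\epsilon)\,\delta^{-s}$ examples.

**Validation** We have $\mathbb E[yh(x)]=\delta(1-2\,\mathrm{err}_D(h))$. By Hoeffding's inequality, $O(\epsilon^{-2}\delta^{-2}\log 2H)$ examples select, with probability $0.99$, one of $H$ candidates whose error is within $\epsilon/2$ of the best.

**Unshifted PU data** With known prior, PU data simulates RCN exactly, an idea due to Denis [3]. Output $(x\sim Q,+1)$, $(x\sim\mu,+1)$ or $(x\sim\mu,-1)$ with weights $3\pi_{\rm te}$, $1$ and $2$. The margin is $1/3$ on both classes, and the marginal is at least $\mu/2$. An efficient RCN learner thus gives an efficient PU learner and, symmetrically, an efficient negative-unlabeled (NU) learner.

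## 3 Arbitrary-Positive, Unlabeled Learning

An aPU learner [1] is given both priors and can sample three distributions:

- the source positives $P$, which are arbitrary;
- the source marginal $U=\pi_{\rm tr}P+\gamma N$, where $\gamma=1-\pi_{\rm tr}>0$;
- the target marginal $\mu$.

It is *efficient* if it attains $\mathrm{err}_\mu(h)\le\epsilon$ with probability $0.9$ in time $\mathrm{poly}(n,1/\epsilon,1/\gamma)$. We ignore the cost of representing the priors. An instance is *$B$-dominated* if $P\le B\mu$. A learner for dominated instances receives $B$ and may use time polynomial in it.

Put $\kappa=2(1-\pi_{\rm te})/\gamma$. Since $c\mu=\mu-2(1-\pi_{\rm te})N$,
$$c\,\mu=\mu-\kappa U+\kappa\pi_{\rm tr}P. \tag{1}$$
This identity underlies the recursive risk estimator of [1], and it extends the unbiased PU risk [7]. It allows hypotheses to be validated on aPU data. Validating all $2^{\mathrm{poly}(n)}$ concepts shows that every problem has polynomial aPU sample complexity. Only running time is at issue.

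### 3.1 Relating aPU Learning and Statistical Queries

Eq. (1) answers statistical queries [6] about the target, so algorithms of that form transfer immediately. The same holds for other linearly invertible corruptions [8]. Noise-tolerant learning is more powerful than statistical querying, however [9, 10]. A general learner needs examples, and Eq. (1) cannot be sampled because it has a negative coefficient.

The closest earlier reduction is that of Ralaivola et al. [11], who reduce piecewise-constant noise to uniform noise. In aPU learning the effective noise depends on $P$ and can differ at every point. Lou et al. [13] convert signed kernels into efficient reductions between specific parametric models.

### 3.2 Comparing aPU Learning and Label Noise

Noise tolerance is necessary for distribution-free aPU learning. This follows from the familiar view of noisy classes as mutual contaminations [12].

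**Proposition 1.** *A distribution-free problem with an efficient aPU learner has an efficient RCN learner.*

The rest of the paper determines how far the converse holds.

## 4 aPU Learning via Dilution

Suppose we sample each term of Eq. (1) and use the sign of its coefficient as the label. The labels lean the right way, but their margin varies with $x$. Our key step is to add *more* noise, by flooding these examples with randomly labeled target points. The signal shrinks to order $\delta$, while its variation across points shrinks faster.

> **Algorithm 1** Dilution
>
> **Input:** samplers for $P,U,\mu$, the priors, a margin $\delta$ and an RCN learner $\mathcal A$.
>
> 1. Generate each example independently from one of
> $$(x\sim\mu,+1),\quad(x\sim\mu,-1),\quad(x\sim U,-1),\quad(x\sim P,+1),$$
> chosen with respective weights $\frac{1+\delta}2,\ \frac{1-\delta}2,\ \delta\kappa,\ \delta\kappa\pi_{\rm tr}$.
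> 2. Run $\mathcal A$ on these examples with margin $\delta$, and return its hypothesis.

### Step #1: Create Surrogate Noisy Examples

**Theorem 2.** *Let $\delta\le\gamma/4$. Let $S$ be the law of one diluted example, $D$ its marginal, and $S^*$ the law of an RCN example with marginal $D$ and margin $\delta$. Then $D\ge\mu/2$ and*
$$\chi^2(S\,\|\,S^*)\le 5\delta^3/\gamma .$$
*On $B$-dominated instances, also $\chi^2(S\,\|\,S^*)\le30B\delta^4/\gamma^2$.*

The signal becomes visible after about $\delta^{-2}$ examples. The departure from uniform noise stays invisible until about $\delta^{-3}$.

### Step #2: Train the Target Classifier

**Theorem 3.** *Suppose a problem has an efficient RCN learner with constant noise exponent $s$.*

*(a) If $s<3$, it has an efficient aPU learner.*

*(b) If $s<4$, it has an efficient aPU learner for dominated instances.*

The reduction chooses $\delta$ small enough that the learner's whole sample fits below the detection limit. Polynomial factors in $n$ and $1/\epsilon$ are absorbed by that choice, so only the exponent matters.

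## 5 Hardness at the Threshold

Dilution is one particular reduction, and a cleverer one might seem able to handle every exponent. We show that none can. The hard problems let a learner add up evidence but never subtract it.

### 5.1 A Score That Rewards Uniform Noise

Each point carries a hidden *attribute* $(b,g)$, consisting of its label $b$ and a *marker* $g$. Markers lie in $\{0,1\}$ when $s=3$ and in $\{-1,1\}$ when $s=4$. Define
$$v(b,g)=(b,\,bg,\,g),\qquad \mathrm{sc}_K(v)=v_1+Kv_2-v_3,\qquad \mathcal K=\{v: v_2=0,\ |v_1|\le v_3\}.$$
Claiming label $y$ for the point earns the *score*
$$Z=\mathrm{sc}_K\big(v(yb,g)\big)=yb+(Kyb-1)g .$$

The cone $\mathcal K$ is closed under addition and under negating the first two coordinates. Every $\mathrm{sc}_K$ is nonpositive on it. A list of four attributes is *balanced* if its vectors sum to an element of $\mathcal K$.

In our hard instances, each attribute $a$ has a distribution $E_a$ over points with that attribute. Each data source picks $a$ uniformly from its list in Table 1 and samples $E_a$.

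**Table 1.** Attribute lists of the hard instances. Every list is balanced.

| Source | $s=3$ | $s=4$ | Vector sum |
|---|---|---|---|
| $\mu$ | $(+,0),(+,0),(-,0),(-,0)$ | $(+,1),(+,-1),(-,1),(-,-1)$ | $(0,0,0)$ |
| $P$ | $(+,1),(+,1),(-,1),(-,1)$ | $(+,1),(+,1),(-,1),(-,1)$ | $(0,0,4)$ |
| $U$ | $(+,1),(-,1),(-,0),(-,0)$ | $(+,1),(-,1),(-,1),(-,-1)$ | $(-2,0,2)$ |

In both columns $U=(P+N)/2$ and $\pi_{\rm tr}=\pi_{\rm te}=1/2$. When $s=3$, the supports of $P$ and $\mu$ are disjoint. When $s=4$, we have $P\le2\mu$.

**Lemma 4.**

*(a) Take $K=2/\delta$ when $s=3$ and $K=1/\delta$ when $s=4$. Under RCN with margin $\delta$, every point satisfies*
$$\delta\le\mathbb E[Z\mid x]\le2,\qquad \mathbb E[Z^2\mid x]\le16\,\delta^{1-s}\,\mathbb E[Z\mid x].$$

*(b) Suppose points receive independent attributes, each uniform on some balanced list. For any $K$, any fixed list of claims, with repetitions allowed, has positive total score with probability at most $3/4$.*

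So about $\delta^{-s}$ noisy examples reliably earn a positive total, whereas no amount of aPU data does. We reveal the concept only to a learner that earns many positive totals at once.

### 5.2 Cryptographic Separation

**Assumption A.** Against non-uniform adversaries, the decisional composite residuosity (DCR) assumption [16] holds, and subexponentially secure one-way functions and indistinguishability obfuscation exist.

Section B.5 states these notions precisely. Jain et al. [19] construct such obfuscation from well-studied assumptions.

**Theorem 5.** *Under Assumption A, for each $s\in\{3,4\}$ there is a problem with the following properties.*

*(a) It has an efficient RCN learner with noise exponent $s$, and hence efficient PU and NU learners.*

*(b) There is a distribution over its aPU instances on which no polynomial-size algorithm predicts a fresh target label with non-negligible advantage. These instances have both priors equal to $1/2$, and they are $2$-dominated when $s=4$.*

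Examples carry encrypted attributes, and an obfuscated program certifies their sums. Several ingredients are borrowed. Encrypted examples with public parameters were used by Bun and Zhandry [14], and restricted homomorphisms were studied by Boneh et al. [15]. The proof uses parallel encryptions [18], punctured programs [17] and chains of obfuscated signatures [20].

### 5.3 Distribution-Free Separation

**Theorem 6.** *There is an oracle relative to which, for each $s\in\{3,4\}$, some distribution-free problem has the following properties.*

*(a) It has an efficient RCN learner using $\mathrm{poly}(n,1/\epsilon)\,\delta^{-s}\log(2/\delta)$ examples.*

*(b) No polynomial-time machine aPU-learns it to error $1/4$, even with both priors equal to $1/2$. When $s=4$, this holds on $2$-dominated instances.*

Theorem 3 holds relative to every oracle. Its two exponents are therefore optimal among black-box reductions from distribution-free learners.

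### 5.4 Discussion

Theorem 3 shows that the first step of the two-step method of [1] can be skipped whenever a learner with $s<3$ is available. Theorem 5 shows that this step has no general efficient replacement. Its problem is easy given true negatives, so no efficiently generated surrogate negative set can serve every NU learner.

The two hardness results have different scopes. Theorem 5 needs no oracle, but its RCN learner covers only marginals $D\ge\mu/2$. Theorem 6 covers all marginals but uses an oracle. We have not obtained both properties at once. The hard problems are also artificial, and we do not claim that every problem with a large noise exponent is hard.

## 6 Conclusions

With known priors and deterministic target labels, efficient noise tolerance implies efficient aPU learning below noise exponent three, and below four on dominated instances. Under Assumption A, neither range can be extended. A distribution-free separation without an oracle remains open.

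## 7 Broader Impact

This work is theoretical and reports no experiments. Dilution may let existing noise-tolerant software use outdated positive labels, although its polynomial overhead can be large. The hardness results caution that being able to estimate a risk under shift does not imply being able to minimize it.

---

# Supplemental Materials

## A Nomenclature

| Symbol | Meaning |
|---|---|
| $P,\ U$ | Source positives and source marginal |
| $Q,\ N,\ \mu$ | Target positives, shared negatives and target marginal |
| $\gamma,\ \kappa$ | $1-\pi_{\rm tr}$ and $2(1-\pi_{\rm te})/\gamma$ |
| $\delta,\ s$ | Label margin and noise exponent |
| $(b,g),\ E_a$ | Attribute, and the law of points with attribute $a$ |
| $\mathrm{sc}_K,\ \mathcal K$ | Score, and the cone defining balance |

## B Proofs

### B.1 Proof of Proposition 1

We may assume $\delta\le1/2$. Write the RCN marginal as $D=\pi Q+(1-\pi)N$. We include both constant hypotheses as candidates, so we may assume $\pi\in[\epsilon/2,1-\epsilon/2]$.

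The points labeled $+1$ and $-1$ have sub-probability laws
$$D_\pm=\tfrac12\big[(1\pm\delta)\pi Q+(1\mp\delta)(1-\pi)N\big].$$
Each has mass at least $1/4$, and
$$D_-=\frac{1-\delta}{1+\delta}\,D_++\frac{2\delta(1-\pi)}{1+\delta}\,N .$$
Hence $P\propto D_+$, $U\propto D_-$ and $\mu=D$ form an aPU instance with $\gamma\ge\delta\epsilon/2$. It can be simulated from polynomially many RCN examples, and its priors are determined by $\pi$ and $\delta$.

Since $\pi$ is unknown, run the aPU learner with accuracy $\epsilon/4$ for each $\hat\pi$ in a grid of $[\epsilon/2,1-\epsilon/2]$ with spacing $\zeta$. For the nearest $\hat\pi$, each example is within total variation $\zeta$ of one with marginal $\hat\pi Q+(1-\hat\pi)N$. For that marginal the supplied priors are exact. With a small enough inverse-polynomial $\zeta$, this run has error at most $\epsilon/2$ with probability at least $0.8$. Repeat and validate. ∎

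### B.2 Proof of Theorem 2

Let $\nu=\kappa(U+\pi_{\rm tr}P)$, whose total mass satisfies $|\nu|\le4/\gamma$. The four weights in Algorithm 1 sum to $\Lambda=1+\delta|\nu|\le2$. Thus
$$D=(\mu+\delta\nu)/\Lambda\ge\mu/2 .$$

By Eq. (1), $S(x,+1)-S(x,-1)=\delta c(x)\mu(x)/\Lambda$. Therefore
$$\mathbb E_S[y\mid x]=\delta c(x)\,(1-t(x)),\qquad t=\frac{\delta\nu}{\mu+\delta\nu}\in[0,1].$$
Two $\pm1$ variables with means $u$ and $u^*$ have $\chi^2$-divergence $(u-u^*)^2/(1-u^{*2})$. Since $S$ and $S^*$ share the marginal $D$,
$$\chi^2(S\,\|\,S^*)=\frac{\delta^2}{1-\delta^2}\,\mathbb E_D[t^2]\le\frac{16}{15}\,\delta^2\,(\sup t)\,\frac{\delta|\nu|}{\Lambda}\le\frac{5\delta^3}{\gamma}\sup t .$$
This proves the first bound.

If $P\le B\mu$, then $B\ge1$ and
$$\nu=2\kappa\pi_{\rm tr}P+2(1-\pi_{\rm te})N\le6B\mu/\gamma .$$
So $\sup t\le6B\delta/\gamma$, which proves the second bound. ∎

### B.3 Proof of Theorem 3

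At accuracy $\epsilon/2$, the learner draws at most $m=m_0\delta^{-s}$ examples, where $m_0=\mathrm{poly}(n,1/\epsilon)$. Let $1/\delta$ be the least integer that is at least $4/\gamma$ and satisfies
$$\delta^{s-3}\ge250\,m_0/\gamma\quad\text{in case (a)},\qquad \delta^{s-4}\ge1500\,Bm_0/\gamma^2\quad\text{in case (b)}.$$
This integer is polynomially bounded, so Algorithm 1 runs in polynomial time.

By Theorem 2, $m\,\chi^2(S\,\|\,S^*)\le1/50$. Relative entropy is additive and at most $\chi^2$. Pinsker's inequality therefore puts the $m$ diluted examples within total variation $0.1$ of true RCN examples with marginal $D\ge\mu/2$.

With probability at least $0.8$, the output satisfies $\mathrm{err}_\mu(h)\le2\,\mathrm{err}_D(h)\le\epsilon$. Repeating at a smaller $\epsilon$ and validating through Eq. (1) raises the probability to $0.9$. ∎

### B.4 Proof of Lemma 4

(a) We have $\mathbb E[Z\mid x]=\delta+(K\delta-1)g$ and $|Z|\le K+2$.

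When $s=3$, the mean is $\delta+g$. If $g=0$ then $Z^2=1$, and if $g=1$ then $Z^2\le16\delta^{-2}$. When $s=4$, the mean is $\delta$ and $Z^2\le9\delta^{-2}$. The stated bounds hold in each case.

(b) Give each point an independent, uniformly random ordering of its balanced list. For $t=1,\dots,4$, let $T_t$ be the total score when every point takes its $t$-th attribute. Each $T_t$ has the law of the actual total.

By balance, each claim's four scores have a nonpositive sum. So $T_1+\dots+T_4\le0$, and some $T_t$ is nonpositive. A union bound gives $\Pr[T_1\le0]\ge1/4$. ∎

### B.5 Proof of Theorem 5

#### Tools

*Paillier encryption* [16]. A public key is a product $\mathsf N$ of two distinct random $n$-bit primes. Ciphertexts are the elements of $\mathbb Z^*_{\mathsf N^2}$. Decryption is a perfectly correct group homomorphism onto $\mathbb Z_{\mathsf N}$, and we read its values in $(-\mathsf N/2,\mathsf N/2)$. For $n\ge4$, that interval contains $[-2^n,2^n]$.

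The map $r\mapsto r^{\mathsf N}\bmod\mathsf N^2$ is injective on $\mathbb Z^*_{\mathsf N}$. Its image is a $1/\mathsf N$ fraction of $\mathbb Z^*_{\mathsf N^2}$. DCR states that a random element of the image is computationally indistinguishable from a random element of $\mathbb Z^*_{\mathsf N^2}$. It implies semantic security of the encryption.

*Subexponential primitives.* For some $\alpha\in(0,1]$ and all large $\lambda$, distinguishers of size $2^{\lambda^\alpha}$ have advantage at most $2^{-\lambda^\alpha}$ against each of the following.

- An *indistinguishability obfuscator*. It runs in polynomial time and preserves a circuit's function. Obfuscations of equivalent circuits of equal size are indistinguishable.
- A *pseudorandom generator* $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$.
- A *puncturable pseudorandom function* $F$ with $\lambda$-bit outputs. A key punctured at a fixed input $e$ evaluates $F_k$ everywhere else. Given that key, $F_k(e)$ is indistinguishable from uniform.

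The last two follow from subexponentially secure one-way functions [17, 21].

#### Positions

Let $J$ index the maps $j:\{0,1\}^{2n}\to\{1,2,3,4\}$ obtained by choosing three coordinates and a function of those three bits. Call its elements *positions*. There are $O(n^3)$ of them.

**Claim 1.** *Given $j^*\in J$ and values $t_j\in\{1,\dots,4\}$ for $j\ne j^*$, at most three strings $r$ satisfy $j(r)\ne t_j$ for all $j\ne j^*$. They can be listed in polynomial time.*

*Proof.* Call a prefix of length at least three *viable* if it meets every constraint whose coordinates lie inside it. Any four distinct prefixes of equal length have distinct patterns on some three coordinates, since coordinates can be chosen one at a time to split them further.

At least $24$ positions on those coordinates map the four patterns onto $\{1,2,3,4\}$. One such position $j$ differs from $j^*$, and it sends one of the four prefixes to $t_j$. So at most three prefixes of each length are viable, and we can extend them bit by bit. ∎

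#### Construction

Draw a Paillier modulus $\mathsf N_0$ and a uniform $r\in\mathbb Z^*_{\mathsf N_0}$, written with $2n$ bits. For every position $j$ and *track* $t\in\{1,\dots,4\}$, draw an independent Paillier key pair. The *live track* of position $j$ is $j(r)$. The *secret* $w$ consists of $r$ and the decryption keys of the live tracks.

A *record* $e$ consists of a position and three ciphertexts on each of that position's four tracks. Let $v^t(e)\in\mathbb Z^3$ be the decryption of track $t$. Records have two public operations.

- For $y=-1$, the record $y\cdot e$ inverts the first two ciphertexts on each track. For $y=1$ it equals $e$.
- For records at the same position, $e+e'$ multiplies corresponding ciphertexts.

The record length $L$ depends only on $n$. Fix $\lambda=\mathrm{poly}(n)$ with $\lambda^\alpha\ge L+n$, and draw keys $k_{-1},k_0,\dots,k_n$ for $F$. A pair $(e,\sigma)$ *verifies at level $\ell$* if $e$ is a record and $G(\sigma)=G(F_{k_\ell}(e))$. We call $\sigma$ a *tag*.

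The circuit $\Pi$ has three modes. It returns $\bot$ whenever a check fails.

- **Start**$(e,\sigma,y)$. Check that $(e,\sigma)$ verifies at level $-1$ and that its live track decrypts to $v(a)$ for some attribute $a$. Return $y\cdot e$ and $F_{k_0}(y\cdot e)$.
- **Add**$(\ell,e,\sigma,e',\sigma')$, for $0\le\ell<n$. Check that both pairs verify at level $\ell$ and share a position. Return $e+e'$ and $F_{k_{\ell+1}}(e+e')$.
- **Open**$(\ell,K,(e_j,\sigma_j)_{j\in J})$, for integers $0\le\ell\le n$ and $0\le K\le2^n$. Check that each $(e_j,\sigma_j)$ verifies at level $\ell$ and has position $j$. Check that $\mathrm{sc}_K(v^{j(r)}(e_j))>0$ for all $j$. Return $w$.

Pad $\Pi$ to the largest size of any circuit used below, which is a fixed polynomial in $n$. The *public parameters* $\mathrm{pp}$ are the tracks' public keys and an obfuscation of $\Pi$.

A point is a triple $x=(\mathrm{pp}',e,\sigma)$. It is *valid* if $\mathrm{pp}'=\mathrm{pp}$ and Start accepts $(e,\sigma)$. A valid point has the attribute $(b,g)$ on its live track, and $c(x)=b$. On all other points, $c(x)=-1$. Thus $c$ is efficiently computable from $(\mathrm{pp},w)$.

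To sample $E_a$, choose a uniform position and encrypt $v(a)$ on all four tracks to form $e$. Output $(\mathrm{pp},e,F_{k_{-1}}(e))$. Table 1 then defines $\mu$, $P$ and $U$. The problem consists of all pairs $(c,\mu)$ that this setup can produce.

#### Part (a)

Let $D\ge\mu/2$. The public parameters of ten examples include $\mathrm{pp}$ with probability at least $1-2^{-10}$. We run the following procedure on each of the ten and analyze the run on $\mathrm{pp}$. Let $\ell$ be the least integer with $2^\ell\ge1600|J|\delta^{-s}$.

Suppose $\ell\le n$. Valid points at any one position have mass at least $1/(2|J|)$, and Start recognizes them. By Markov's inequality, $200|J|^22^\ell$ draws supply $2^\ell$ valid examples at every position with probability at least $0.99$.

Apply Start to each example with its noisy label, and combine each position's results in a binary tree of Add calls. Plaintext entries on the live track have absolute value at most $2^n$, so the sums do not wrap around.

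Take $K$ from Lemma 4(a). The score at each position is then a sum of $2^\ell$ i.i.d. terms satisfying $\mathbb E Z\ge\delta$ and
$$\frac{\mathbb E Z^2}{(\mathbb E Z)^2}\le\frac{16\,\delta^{1-s}}{\mathbb E Z}\le16\,\delta^{-s}.$$
By Chebyshev's inequality, that score is nonpositive with probability at most $1/(100|J|)$. Hence Open returns $w$ with probability at least $0.99$.

Suppose instead $\ell>n$. Then $2^n<1600|J|\delta^{-4}$, so time $2^{O(n)}$ is polynomial in $n$ and $1/\delta$. Factor the public moduli by trial division and list the at most $4^n$ possible secrets.

In either case, with probability at least $0.97$ the concept $c$ is among at most $10\cdot4^n$ candidates. Validation needs $O(n\epsilon^{-2}\delta^{-2})$ more examples. The total is $\mathrm{poly}(n,1/\epsilon)\,\delta^{-s}$. The PU and NU learners come from Section 2.

#### Part (b)

Run the random setup. Give a polynomial-size adversary polynomially many samples from each of $P$, $U$ and $\mu$, together with a test point from $\mu$. It wins if it guesses the label used to generate the test point. Let $j^*$ be the test point's position, drawn in advance. We change the experiment in five steps, each of which alters the winning probability negligibly.

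**Step 1: balance the tracks.** For every sample other than the test point, draw a uniformly random ordering of its source's list in Table 1. Encrypt the vector of the $t$-th attribute on track $t$.

The live track keeps its distribution. Only plaintexts on the other tracks change, and their decryption keys are used nowhere in the experiment. Semantic security therefore applies. From now on, the sampled records do not depend on $r$.

**Step 2: enforce balance.** Define predicates on records as follows.

- $I_{-1}$ requires each $v^t(e)$ to be the vector of an attribute.
- $I_\ell$, for $\ell\ge0$, requires $\|v^t(e)\|_\infty\le2^\ell$ for each $t$.
- Unless the position is $j^*$, every one of these predicates also requires $\sum_tv^t(e)\in\mathcal K$.

They are efficiently computable from the decryption keys. All sampled records satisfy $I_{-1}$. If $e$ satisfies $I_{-1}$, then $y\cdot e$ satisfies $I_0$. If $e$ and $e'$ share a position and satisfy $I_\ell$ with $0\le\ell<n$, then $e+e'$ satisfies $I_{\ell+1}$.

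For $\ell=-1,0,\dots,n$ in turn, we add $I_\ell$ to verification at level $\ell$. The preceding observations give the hypothesis of the next claim at each turn.

**Claim 2.** *Suppose the sampler, and the circuit on all inputs, issue level-$\ell$ tags only for records satisfying $I_\ell$. Then adding $I_\ell$ to verification at level $\ell$ changes the winning probability by $O(2^{-n})$.*

*Proof.* Fix the Paillier keys and $j^*$, and read $L$-bit strings as integers. For $0\le i\le2^L$, let hybrid $i$ enforce $I_\ell$ on records smaller than $i$. If $i$ is not a record violating $I_\ell$, then hybrids $i$ and $i+1$ obfuscate equivalent circuits.

Otherwise the tag $F_{k_\ell}(i)$ is never issued. We make four changes.

1. Puncture $k_\ell$ at $i$, and hardwire $z_i=G(F_{k_\ell}(i))$ for verifying $i$. The circuit is equivalent, and the sampler can use the punctured key.
2. Replace $F_{k_\ell}(i)$ by a uniform string, using punctured security.
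3. Replace $z_i$ by a uniform $2\lambda$-bit string, using the security of $G$.
4. Except with probability $2^{-\lambda}$, the string $z_i$ is now outside the image of $G$. The circuit is then equivalent to that of hybrid $i+1$, so we switch to it.

Each change costs $O(2^{-\lambda^\alpha})$. The total over all $i$ is $O(2^{L-\lambda^\alpha})=O(2^{-n})$. ∎

**Step 3: remove $r$ from the circuit.** The live-track check in Start is now implied by $I_{-1}$, so we delete it. In Open, we replace $r$ by $\mathsf N_0$ and $z=r^{\mathsf N_0}\bmod\mathsf N_0^2$. After its verification and position checks, the new Open proceeds as follows.

1. For each $j\ne j^*$, choose a track $t_j$ on which $e_j$ has nonpositive score. One exists because the four vectors sum into $\mathcal K$.
2. List the strings given by Claim 1.
3. If a listed $r'\in\mathbb Z^*_{\mathsf N_0}$ satisfies $r'^{\,\mathsf N_0}\equiv z\pmod{\mathsf N_0^2}$, run the original score checks and output with $r'$ in place of $r$. Otherwise return $\bot$.

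If the old Open accepts, every live track has positive score. So $j(r)\ne t_j$ for all $j\ne j^*$, the string $r$ is listed, and the new Open gives the same output. If the new Open accepts, injectivity forces $r'=r$, so the old one accepts too. The circuits are equivalent, and obfuscation security applies.

**Step 4: disable Open.** The experiment now depends on $r$ only through $z$. This includes the winning condition, because the test point has the same attribute on all tracks.

By DCR, we may replace $z$ by a uniform element of $\mathbb Z^*_{\mathsf N_0^2}$. Except with probability $1/\mathsf N_0$, it has no preimage, and Open rejects every input. By obfuscation security, we may replace Open by the constant $\bot$.

**Step 5: remove the decryption keys.** Use Claim 2 to delete $I_n,\dots,I_0,I_{-1}$ in that order. Its hypothesis holds at each turn, because the lower levels are still enforced and the sampled records satisfy $I_{-1}$.

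No decryption key is now used. By semantic security, we may replace the test point's plaintexts by zeros. Its label is then uniform and independent of the adversary's view, so the winning probability is exactly $1/2$. ∎

### B.6 Proof of Theorem 6

#### Construction

Use independent copies of the following oracle for $s=3$ and $s=4$. For each $n$ and each *identifier* $i\in\{0,1\}^n$, draw a uniform password $w_i\in\{0,1\}^n$. Also draw a table $T_i$ that assigns an independent uniform attribute to every $u\in\{0,1\}^n$.

The concept $c_i$ maps $(i,u)$ to the label in $T_i(u)$, and maps points with other identifiers to $-1$. Pair each $c_i$ with every marginal. The oracle answers two kinds of query, returning $\bot$ unless the stated condition holds.

- **Eval**$(i,w,u)$ returns $c_i(i,u)$ if $w=w_i$.
- **Open**$(i,K,L_1,\dots,L_n)$ receives $n$ lists of claims $(u,y)$. It returns $w_i$ if no $u$ occurs in two different lists and every list has positive total score under $T_i$.

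Each $c_i$ has an oracle circuit of polynomial size.

#### Part (a)

Let the concept be $c_i$ and the marginal be $D$. The learner forms three kinds of candidate and validates them.

*Constant candidate.* The constant $-1$ has error at most $\epsilon/2$ unless identifier $i$ has mass above $\epsilon/2$. In that case, $O(1/\epsilon)$ examples reveal $i$ among their identifiers with probability $0.99$.

*Table candidate.* Set $\theta=\epsilon\delta/(3200n^2)$. Let $X$ be the set of points seen in $\lceil\theta^{-1}\ln(100/\theta)\rceil$ draws. With probability $0.99$, it contains every point of mass above $\theta$. Draw
$$m=\Big\lceil\max\big\{400|X|/(\epsilon\delta^2),\ 12800\,n^2\delta^{-s}/\epsilon\big\}\Big\rceil$$
more examples. Label $X$ by majority vote, and label all other points $-1$.

Chernoff's bound shows that the vote at $x$ fails with probability at most
$$\big(1-D(x)+D(x)\sqrt{1-\delta^2}\big)^m\le e^{-mD(x)\delta^2/2}.$$
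The expected error mass on $X$ is therefore at most $|X|/(m\delta^2)$. With probability $0.99$, that mass is at most $\epsilon/4$.

Let $R$ be the set of points outside $X$ with identifier $i$. If $D(R)\le\epsilon/4$, this candidate has error at most $\epsilon/2$.

*Password candidates.* Assign every $u$ independently and uniformly to one of $n$ lists, drawing assignments as needed. For each revealed identifier, take those of the $m$ examples that carry it and lie outside $X$. Put them in their assigned lists, and call Open with $K$ from Lemma 4(a). A returned password gives a candidate through Eval.

Suppose $D(R)>\epsilon/4$. Define
$$A=\sum_{x\in R}D(x)\,\mathbb E[Z\mid x]\ge\epsilon\delta/4,$$
and let $A_l$ be the part of this sum assigned to list $l$. Each summand is at most $2\theta$, so $A_l$ has mean $A/n$ and variance at most $2\theta A/n$. By Chebyshev's inequality, all lists satisfy $A_l\ge A/(2n)$ except with probability $8\theta n^2/A\le0.01$.

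Given such an assignment, the total score of list $l$ has mean $mA_l$ and variance at most $16m\delta^{1-s}A_l$. It is nonpositive with probability at most
$$\frac{16\,\delta^{1-s}}{mA_l}\le\frac{128\,n\,\delta^{-s}}{m\epsilon}\le\frac1{100n}.$$
So Open returns $w_i$ with probability $0.99$.

In all cases, some candidate has error at most $\epsilon/2$ with probability at least $0.95$. Validation completes the learner within the stated sample bound.

#### Part (b)

Use identifier $i=0^n$, and write $T=T_i$. Let $E_a$ be uniform on $\{(i,u):T(u)=a\}$. Almost surely, these sets are nonempty for all large $n$. Table 1 defines the instance.

Fix a machine whose running time, and hence whose hypothesis size, is at most $q=\mathrm{poly}(n)$. Let $h$ be its output and put $\Gamma_n=\mathbb E_{x\sim\mu}[h(x)c_i(x)]$. For two independent test points,
$$\mathbb E\,\Gamma_n^2=\mathbb E\big[h(x)c_i(x)\,h(x')c_i(x')\big], \tag{2}$$
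where the expectation includes the oracle.

Draw in advance $q$ points from each source and both test points. Call them $u_1,\dots,u_p$, where $p=3q+2$. Compare this with an *ideal* experiment. It draws $p$ distinct uniform points, gives each an independent attribute from its source's list, and fills in the rest of $T$ uniformly.

On any ideal outcome, the ratio of real to ideal probability is
$$\prod_{l=1}^{p}\frac{2^n-l+1}{4\,|T^{-1}(T(u_l))|}.$$
Except with ideal probability $2^{-\Omega(n)}$, every attribute class has size at most $2^{n-2}(1+2^{-n/3})$. The ratio is then at least $1-2^{-\Omega(n)}$. So the two experiments are within total variation $2^{-\Omega(n)}$.

In the ideal experiment, condition on the points, the machine's coins and the oracle's other identifiers. The entries of $T$ are independent, and each is uniform on a balanced list. This includes unsampled entries, since the list of all four attributes is balanced.

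Run the machine and both evaluations of $h$, answering $\bot$ to every query about identifier $i$. This fixes at most $3q$ queries, independently of $T$ and $w_i$. An Eval query among them has a different true answer with probability $2^{-n}$. An Open query does so with probability at most $(3/4)^n$, by Lemma 4(b) and the disjointness of its lists.

The true run therefore agrees with this one except with probability $2^{-\Omega(n)}$. In this run, $h(x)$ and $h(x')$ are fixed, while $c_i(x)$ and $c_i(x')$ are independent fair signs. Eq. (2) gives $\mathbb E\,\Gamma_n^2\le2^{-\Omega(n)}$.

These bounds are summable. So for almost every oracle, $\mathbb E[\Gamma_n^2\mid\text{oracle}]\to0$ simultaneously for all of the countably many polynomial-time machines. Error at most $1/4$ with probability $0.9$ would force this expectation to be at least $0.9/4$. Any such oracle proves (b), and part (a) holds for every choice of tables and passwords. ∎
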